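\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\mathbb E_{\mathrm{hist}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ER}{\operatorname{erank}}
\newcommand{\Rot}{\operatorname{rot}}
\newcommand{\ov}{\operatorname{ovlp}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\nui}{\mathrm{nui}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
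\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\sN}{\mathsf N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{LoRA Geometry under Baseline Subtraction\\ on the Time Scale of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subtracting a group-mean baseline changes the spectrum and the singular subspaces of a low-rank adapter (LoRA). Liu, Wang, Dong and Lei proved this for $O(q)$ updates of SGD in a quadratic multi-index model with adapter rank $r$ and $q\gg r^2$ irrelevant coordinates. That window is shorter than the learning time by a factor $r$, and the effective rank moves by only $O(1)$ within it.
For the same model, we derive a deterministic limit of the effective rank, subspace overlap and risk over any fixed multiple of $qr$ updates. The limit accounts for data reuse, resolves the expected effect of a single update, and requires only $q\ge r^{1+\varepsilon}$.
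It extends their conclusions to $\Theta(qr)$ updates, where the effective rank changes by $\Theta(r)$ and the overlaps with and without a baseline differ by a constant, with high probability.
This window has the optimal order. For sufficiently large training sets, we further prove that the rotation comparison reverses at a later multiple of $qr$: the baseline then slows rotation, and both training rules prefer the lower learning rate.
\end{abstract}

\section{Introduction}

Low-rank adaptation~\cite{hu} trains a rank-$r$ increment $\Delta W_t=B_tA_t$ on top of a frozen weight. It is used in supervised fine-tuning and in reinforcement learning, where methods such as GRPO~\cite{shao} subtract from each reward the mean reward of its group. Liu, Wang, Dong and Lei~\cite{liu} observed that this subtraction lowers the effective rank~\cite{roy} of $\Delta W_t$ and speeds up the rotation of its left singular subspace. They proved both effects for stochastic gradient descent (SGD) in a quadratic multi-index model with $q$ task-irrelevant input coordinates.

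Their geometric statements end after $O(q)$ updates, whereas the model needs order $qr$ updates to reduce its risk by a constant fraction. By the end of the proved window, a fraction $O(1/r)$ of the data has been seen, the effective rank has moved by $O(1)$ in a range of size $r$, and the two rotation speeds differ by a fraction $O(1/r)$. The proof expands in the number of interactions between training examples, and after $qr$ updates that expansion has no vanishing parameter. This leaves the following question.
\begin{tcolorbox}
\emph{Does the baseline change the geometry of the adapter by a non-vanishing amount on the time scale of learning, and for how long does the effect keep its sign?}
\end{tcolorbox}

\subsection{Our Contributions}

\paragraph{The adapter geometry has a deterministic limit (Theorem~\ref{thm:limit}).}
An explicit Volterra system determines the effective rank, the overlap between checkpoints and the risk over any fixed multiple of $qr$ updates. It also determines the expected one-step changes. The result holds at every stable learning rate, without the group-balance and quantitative spectral-dispersion conditions of~\cite{liu}.

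\paragraph{The effects of the baseline become macroscopic (Theorems~\ref{thm:er}--\ref{thm:risk}).}
The three conclusions of~\cite{liu} hold for all of their learning-rate pairs under weaker hypotheses, and the geometry window grows by a factor $r$. Up to the power of the logarithm in the startup time, this contains their main theorem.
\begin{center}
\begin{tabular}{lcc}
\toprule
& Liu et al.~\cite{liu} & This paper\\\midrule
End of the geometry window & $\Theta(q)$ & $\Theta(qr)$, optimal order\\
Change in effective rank & $\Theta(1)$, in expectation & $\Theta(r)$, with high probability\\
Relative rotation gap at the end & $\Theta(1/r)$ & $\Theta(1)$\\
Irrelevant dimension & $q\ge r^{2+\varepsilon}$ & $q\ge r^{1+\varepsilon}$\\
Task amplitude $\delta$ & below $(qr)^{-3}$ & up to $(qr)^{-2}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Two of the comparisons later reverse (Theorem~\ref{thm:rev}).}
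Suppose the training set has at least a large constant times $qr$ groups. After a sufficiently large multiple of $qr$ updates, the baseline gives strictly \emph{slower} rotation, and training without a baseline prefers the \emph{lower} rate. This holds for all group correlations and all stable rates.

\subsection{Related Work}

\paragraph{Dynamics of LoRA and quadratic networks.}
The closest work is~\cite{liu}. We use its model, its linearization in the task amplitude, and its evaluation of the spectral constants at initialization. Its projector identity for rotation, its use of scale invariance, and its bounded moment recursion also enter Section~\ref{app:increments}. Other solvable models of LoRA treat single-index learning~\cite{nwemadji}, rank-one adaptation of attention~\cite{duranthon}, and matrix factorization with orthogonalized gradients~\cite{kang}. Wide quadratic networks have been analyzed under online SGD~\cite{benarous} and, by partly non-rigorous methods, under gradient flow~\cite{martin}.

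\paragraph{High-dimensional limits of multi-pass SGD.}
Paquette and coauthors~\cite{paq21,paq22} describe scalar quadratic statistics of least-squares SGD by Volterra equations. Fan and Wang~\cite{fan} prove a mean-field limit in which a Poisson process drives each residual, and our equation~\eqref{eq:poisson} is a linear equation of their type. Their theorem assumes a fixed number of indices and independent input coordinates. Here the rank diverges, the features are dependent products of coordinates, and the observables are nonlinear functions of an $r\times r$ Gram matrix. We also need the expectation of one update to relative accuracy $o(1)$.

\paragraph{Proof techniques.}
Removing one sample from a trajectory is the dynamical cavity method of statistical physics~\cite{agoritsas}. We control it through nonexpansiveness of SGD steps, as in stability analysis~\cite{hardt}, and through the telescoping energy identity familiar from the Kaczmarz method. The matrix Efron--Stein inequality~\cite{pmt} then bounds the extreme singular values of the adapter.

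\section{Theoretical Analysis of LoRA Dynamics}

\paragraph{Model and grouped data.}
Following~\cite{liu}, the student is
\[
f_W(x)=\frac{\|W^\top x\|^2-\|W\|_F^2}{\sqrt2},\qquad W=W_0+BA,
\]
and the teacher differs from the pretrained model by a perturbation of amplitude $\delta$. The training set consists of $n$ pairs of Gaussian inputs. The two members of a pair are correlated in the $O(r)$ task directions and independent in the other $q$ directions. Each update samples a stored pair and trains both factors. The \emph{raw} rule fits both residuals, and the \emph{centered} rule first subtracts their mean.

\paragraph{Post-training regime.}
We take $q\ge r^{1+\varepsilon}$, $n$ at least of order $qr$, and $\delta\le(qr)^{-2}$. The learning rate has order $1/(qr)$. We call it stable when its normalized value $u$, defined in Section~\ref{app:parameters}, lies in $(0,2)$.

\begin{theorem}[Informal main theorem]
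After $\tO(r\sqrt q+r^2)$ updates, the effective rank, overlap and risk follow deterministic curves for any fixed multiple of $qr$ updates. For every admissible pair $\eta_L<\eta_H$, including all pairs in~\cite{liu}, items 1--3 hold through $\Theta(qr)$ updates.
\begin{enumerate}
\item \textbf{Effective rank.} Its expectation increases at every update for the raw rule at $\eta_H$ and decreases in the other three runs. With high probability the total change is $\Theta(r)$.
\item \textbf{Left singular-subspace rotation.} At a common rate, the centered rule has larger expected rotation at every update. With high probability its overlap between distant checkpoints is smaller by a constant.
\item \textbf{Excess risk.} All four risks decrease. The raw rule prefers $\eta_H$ and the centered rule prefers $\eta_L$.
\item \textbf{Reversal.} If $n/(qr)$ is large, then at a later multiple of $qr$ the raw rule rotates faster and both rules prefer $\eta_L$.
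\end{enumerate}
\end{theorem}

Appendix~\ref{app:results} contains the formal statements and Appendix~\ref{app:proofs} the proofs.

\paragraph{Mechanisms.}
The adapter splits into a coherent part in the task directions and accumulated noise in the irrelevant directions. Once order $qr$ updates have been made, a pair may be drawn again while the adapter still remembers it. Its residual is then the residual of a run that never saw the pair, corrected by one term for each earlier visit. These corrections are governed by a deterministic kernel, and the visits are asymptotically Poisson. Averaging over the visits closes the equations.

\paragraph{Why rotation reverses.}
Early in training, coherent fitting anchors the column space, and centering weakens this anchor~\cite{liu}. With ample data, both rules eventually reach the same coherent fit. Rotation is then driven by the replacement of old noise with new noise. The raw rule uses two residuals per pair and the centered rule uses one, so the centered rule forgets noise at half the speed. Its noise level is less than twice that of the raw rule, which is too little to compensate.

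\section{Conclusion}

In this model, the geometric effects of a group baseline grow to macroscopic size, but faster rotation need not last. The same is true of the raw rule's preference for a high rate. Our results concern the regression surrogate, and we report no language-model experiments. The task amplitude is still polynomially small, and the reversal is proved only for large $n/(qr)$. We leave both restrictions open.

\appendix

\section{Complete Theoretical Results}\label{app:results}

\subsection{Setting}

\paragraph{Model and task.}
Let $d=k+p+q$, and let $W_0=U_0\Sigma_0V_0^\top\in\R^{d\times d_i}$ be a compact singular value decomposition of rank $k$. Let $U_\perp$ have $p$ orthonormal columns orthogonal to $U_0$. Choose coordinates so that $U_0$ and $U_\perp$ span the first $k+p$ (\emph{signal}) coordinates. The last $q$ are \emph{nuisance} coordinates, and $L=L_\sig+L_\nui$ denotes the corresponding split of the rows of a matrix. Labels are $f_{F_\delta}(x)$, where
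\[
F_\delta=U_0\Sigma_0+\delta Z,\qquad Z=U_0Z_a+U_\perp Z_o .
\]
The entries of $\sqrt k\,Z_a/\sigma_a\in\R^{k\times k}$ and $\sqrt p\,Z_o/\sigma_o\in\R^{p\times k}$ are independent, centered, of unit variance and uniformly sub-Gaussian, with fixed $\sigma_a,\sigma_o>0$. Initially $B_0=0$, and $A_0\in\R^{r\times d_i}$ has independent $\mathcal N(0,1/d_i)$ entries.

\paragraph{Data and training rules.}
The $n$ stored pairs $(x_{i,+},x_{i,-})$ are independent and jointly Gaussian, with standard marginals and cross-covariance
\[
R_\times=\rho_aU_0U_0^\top+\rho_oU_\perp U_\perp^\top,\qquad -1<\rho_o<0<\rho_a<1 .
\]
Task, initialization and data are independent. With $\varepsilon_\pm=f_W(x_\pm)-f_{F_\delta}(x_\pm)$, the raw loss ($m=R$) is $(\varepsilon_+^2+\varepsilon_-^2)/4$ and the centered loss ($m=C$) is $(\varepsilon_+-\varepsilon_-)^2/8$. Update $t$ draws an independent uniform index $I_t$ and takes a simultaneous gradient step of size $\eta$ in $B$ and $A$.

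\paragraph{Observables.}
Let $\ER_t$ be the exponential of the entropy of the normalized squared singular values of $B_tA_t$. With $U_t$ an orthonormal basis of its column space, put
\[
\ov(t,t')=\tfrac1r\|U_t^\top U_{t'}\|_F^2,\quad \Rot_t=1-\ov(t,t+1),\quad
\cR_t=\tfrac12\|W_tW_t^\top-F_\delta F_\delta^\top\|_F^2 .
\]
The last quantity is the population risk. On degenerate histories, use any measurable convention with $\ER_t\in[1,r]$ and $\ov\in[0,1]$. The expectation $\Eh$ averages the indices only.

\subsection{Assumptions}

\begin{assumption}[Dimensions, sample size and task amplitude]\label{ass:dim}
As $r\to\infty$, we have $k/r\to\gamma_k>1$, $d_i/r\to\gamma_d>\gamma_k$, $p\asymp r$, and $q=\lceil r^{a_q}\rceil$ with $a_q>1$. Moreover $\gamma_nqr\le n\le r^{O(1)}$ for a fixed $\gamma_n>0$, and $0<\delta\le(qr)^{-2}$.
\end{assumption}

\begin{assumption}[Pretrained spectrum]\label{ass:spec}
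The eigenvalues of $M_a=(r/d_i)\Sigma_0^2$ lie in a fixed compact subset of $(0,\infty)$, and their empirical law converges to a nonconstant law $H$.
\end{assumption}

Both assumptions are in force throughout. Let $\mu_1,\mu_2$ be the first two moments of $H$, and put $v_H=\mu_2/\mu_1^2$ and $\mu_{1,r}=\tr M_a/k$. Write $\tau=r^{-1}\tr$ and $\sym U=(U+U^\top)/2$, and define
\[
P=W_0A_0^\top,\quad S=P^\top P,\quad D_0=\sym(Z\Sigma_0U_0^\top),\quad D(L)=D_0-\sym(LP^\top).
\]
Let $P_\perp$ project onto the orthogonal complement of the columns of $P$, and put $D_\infty=P_\perp D_0P_\perp$. Then $\|D(L)\|_F\ge\|D_\infty\|_F$ for every $L$. Call a draw $(A_0,Z)$ \emph{regular} if
\[
\|A_0\|+\|Z\|\le C,\quad S,\,A_0A_0^\top\succeq cI,\quad |\tau(S)-\tfrac kr\mu_{1,r}|\le r^{-1/2},\quad \|D_\infty\|_F^2\ge cr .
\]
For suitable constants, this has probability at least $1-e^{-c'r}$, by extreme singular value bounds and the Hanson--Wright inequality~\cite{vershynin}. For the last condition, note that $U_\perp^\top D_\infty=\frac12Z_o\Sigma_0U_0^\top P_\perp$ and that $U_0^\top P_\perp$ has $k-r$ unit singular values.

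\subsection{Parameter choices}\label{app:parameters}

Let $\varphi(L^\top L)$ be the effective rank of $LA_0$ divided by $r$. The function $\varphi$ is invariant under positive scaling. Put
\[
T=S^{1/2}A_0A_0^\top S^{1/2},\qquad M_P=S^{-1/2}P^\top U_0M_aU_0^\top PS^{-1/2},
\]
\[
\mathsf c(U)=\frac{\tr(UT\log T)}{\tr T}-\frac{\tr(UT)\tr(T\log T)}{(\tr T)^2}.
\]
We import the following statement, which concerns $A_0$ alone.

\begin{fact}[Initialization limits, {\cite[Appendix C.4]{liu}}]\label{fact:init}
There are constants $0<\omega_1<\omega_2$, $\mathrm{er}_H>0$ and $h_M\ge1$ such that, in probability,
\[
\mathsf c(M_P)\to\omega_1,\quad \mathsf c(S)\to\omega_2,\quad \varphi(S)\to\mathrm{er}_H,\quad \tau(M_P)\to\mu_1h_M,
\]
\[
\tau(S)\to\gamma_k\mu_1,\quad \tau(SM_P)\to\gamma_k\mu_2,\quad \tau(S^2)\to\gamma_k\mu_1^2(v_H+\gamma_k).
\]
\end{fact}

Put $\omega=\omega_1/\omega_2$. Let $(\beta,\vartheta_a,\vartheta_o)$ equal $(2,1,1)$ for the raw rule and $(1,\frac{1-\rho_a^2}2,\frac{1-\rho_a\rho_o}2)$ for the centered rule. For each rule $m$, define $\nu_m=\sigma_a^2\vartheta_a+\sigma_o^2\vartheta_o$ and
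\[
g_m=\frac{\sigma_a^2\vartheta_a^2+\sigma_o^2\vartheta_o^2}{\nu_m},\qquad
f_m=\frac{\sigma_a^2\vartheta_a^2}{\nu_m},\qquad
T_m=\frac{2(v_H+\sigma_a^2\vartheta_a/\nu_m)}{v_H+\gamma_k}<2 .
\]
Thus $g_R=1$. Set
\[
\Psi(u)=-\gamma_k-\tfrac u2(v_H+\gamma_k)+2\{(1-g_C)v_H+f_R-f_C\}+\tfrac2u\{(1-g_C)h_M+f_R-f_C\}.
\]
A pair $(u_L,u_H)$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
0<u_L<\omega<u_H<2g_C\omega,\qquad \Psi(u_L),\Psi(u_H)>0,\qquad u_H<T_C<u_L+u_H<T_R .
\end{equation}
These conditions do not involve $q$, $n$ or $\delta$. When $1/2<g_C<3/4$ and $H$ is sufficiently dispersed, the rate intervals of~\cite{liu} are nonempty and every pair in them is admissible~\cite[Appendices B.3 and C.4]{liu}.

For $u\in(0,2)$ and a sufficiently large constant $J$, we use
\[
\eta=\frac{u}{\gamma_k\mu_{1,r}qr},\qquad \lambda=\frac1{\eta n},\qquad \hat u=\eta q\tr S,\qquad \Lambda=\log r,\qquad t_0=\lceil\Lambda^J(r\sqrt q+r^2)\rceil .
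\]
Then $\lambda\le C$ and $t_0=o(qr)$, and $\hat u\to u$ on regular draws. Rescaled times are $s=t\eta$ and $s'=t'\eta$.

\subsection{Limiting dynamics}

Fix a rule, a rate and a regular draw. Let $\cC[D]=4D$ for the raw rule and $\cC[D]=2(D-R_\times DR_\times)$ for the centered rule. Write $*$ for convolution on $[0,\infty)$ and $\ip\cdot\cdot$ for the Frobenius inner product. The response $\Theta(s)\in\R^{r\times r}$ and the mean $M(s)\in\R^{d\times r}$ solve
\begin{gather}
\Theta'=-\beta S\chi,\quad \Theta(0)=I,\qquad \chi=\cK\Theta,\quad \cK=(1+\lambda K*)^{-1},\quad K=\eta q\tr(S\Theta),\label{eq:theta}\\
M'=\cK\{\cC[D(M)]P\},\quad M(0)=0.\label{eq:mean}
\end{gather}
The scalar functions $Q,\psi$ and the noise covariance $\Omega(s,s')\in\R^{r\times r}$ solve
\begin{align}
Q(s,s')&=\eta q\big\{\ip{D(M(s))}{\cC[D(M(s'))]}+\beta\tr(S\Omega(s,s'))\big\},\label{eq:Q}\\
\psi(s)&=\{(\cK\otimes\cK)Q\}(s,s)+\lambda\{(\cK K)^2*\psi\}(s),\label{eq:psi}\\
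\Omega(s,s')&=\lambda S\int_0^s\!\!\int_0^{s'}\chi(s-\sigma)\chi(s'-\sigma')Q(\sigma,\sigma')\,d\sigma'd\sigma\notag\\
&\quad+S\int_0^{s\wedge s'}\chi(s-\sigma)\chi(s'-\sigma)\psi(\sigma)\,d\sigma .\label{eq:omega}
\end{align}
Here $\cK\otimes\cK$ acts on both time arguments, and $(\cK K)^2$ is a pointwise square. The matrices $\Theta,\chi,\Omega$ are functions of $S$. Lemma~\ref{lem:system} shows that the system has a unique solution. Put $G^\star(s,s')=M(s)^\top M(s')+\Omega(s,s')$ and $G^\star(s)=G^\star(s,s)$. The limiting observables are
\begin{align*}
\mathfrak e(s)&=\varphi(G^\star(s)),&
\mathfrak o(s,s')&=\tau\{G^\star(s)^{-1}G^\star(s,s')G^\star(s')^{-1}G^\star(s',s)\},\\
\mathfrak v(s)&=\psi(s)\,\tau\{SG^\star(s)^{-1}\},&
\mathfrak r(s)&=\tfrac2r\|D(M(s))\|_F^2+\tau\{S\Omega(s,s)\}.
\end{align*}

\subsection{Main theorems}

The first theorem identifies the dynamics at every stable rate.

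\begin{theorem}[Deterministic limit with one-step accuracy]\label{thm:limit}
Fix a rule, $u\in(0,2)$ and $s_*>0$. The following statements hold conditionally on a regular draw, with errors uniform in the draw and in time.
\begin{enumerate}
\item For $t_0\le t\le s_*/\eta$,
\[
\E[\ER_{t+1}-\ER_t]=r\eta\{\mathfrak e'(s)+o(1)\},\qquad \E\Rot_t=\eta\{\mathfrak v(s)+o(1)\}.
\]
\item With probability $1-o(1)$, we have $\ER_t/r=\mathfrak e(s)+o(1)$ for all such $t$, and $\ov(t,t')=\mathfrak o(s,s')+o(1)$ for all $s,s'$ in a fixed compact subset of $(0,s_*]$.
\item With probability $1-o(1)$ over the training set, for all $0\le t\le s_*/\eta$,
\[
\Eh[\cR_{t+1}-\cR_t]=\delta^2r\eta\{\mathfrak r'(s)+o(1)\}.
\]
\end{enumerate}
\end{theorem}

For the next three theorems, fix an admissible pair, and let $N=\lfloor c_Nqr\rfloor$. The constants $c_N>0$ and then $\kappa>0$ are sufficiently small, and $r$ is sufficiently large. Subscripts $(m,j)$ specify the rule and the rate $j\in\{L,H\}$. Expectations and probabilities now include initialization and task.

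\begin{theorem}[Effective rank]\label{thm:er}
Let $\varsigma_{R,H}=1$, and let $\varsigma_{m,j}=-1$ for the other runs. For every $t_0\le t<N$,
\[
\varsigma_{m,j}\,\E[\ER_{m,j,t+1}-\ER_{m,j,t}]\ge\kappa r\eta_j .
\]
With probability $1-o(1)$, we also have $\varsigma_{m,j}(\ER_{m,j,N}-\ER_{m,j,t_0})\ge\kappa r$.
\end{theorem}

Since the effective rank lies in $[1,r]$, the first inequality cannot hold for more than $1/(\kappa\eta_j)=O(qr)$ consecutive updates. The window therefore has the optimal order.

\begin{theorem}[Left singular-subspace rotation]\label{thm:rot}
For either rate and every $t_0\le t<N$,
\[
\E\Rot_{C,j,t}-\E\Rot_{R,j,t}\ge\kappa\eta_j .
\]
With probability $1-o(1)$, we also have $\ov_{R,j}(N,2N)-\ov_{C,j}(N,2N)\ge\kappa$.
\end{theorem}

\begin{theorem}[Learning-rate preferences]\label{thm:risk}
Let $\mathsf g_{m,j,t}=\Eh[\cR_{m,j,t}-\cR_{m,j,t+1}]$. With probability $1-o(1)$, for every $0\le t<N$, each of $\mathsf g_{m,j,t}$, $\ \mathsf g_{R,H,t}-\mathsf g_{R,L,t}$ and $\mathsf g_{C,L,t}-\mathsf g_{C,H,t}$ is at least $\kappa\delta^2/q$.
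\end{theorem}

The risk window in~\cite{liu} already has order $qr$, so Theorem~\ref{thm:risk} only enlarges the ranges of $q$, $n$ and $\delta$. The last theorem does not require admissibility.

\begin{theorem}[Reversal]\label{thm:rev}
Fix any $0<u_L<u_H<2$. There are $C_1,\kappa>0$ with the following property. For every $C_2>C_1$, if $\gamma_n$ and then $r$ are sufficiently large, then for all $C_1qr\le t\le C_2qr$ and both rates,
\[
\E\Rot_{R,j,t}-\E\Rot_{C,j,t}\ge\kappa\eta_j .
\]
With probability $1-o(1)$, both rules satisfy $\Eh\cR_{m,H,t}-\Eh\cR_{m,L,t}\ge\kappa\delta^2r$ for all such $t$.
\end{theorem}

\section{Complete Proofs}\label{app:proofs}

\subsection{Proof architecture}

Section~\ref{app:loo} bounds the influence of one pair and reduces SGD to a linear recursion. Section~\ref{app:system} solves the limiting system. Sections~\ref{app:response}--\ref{app:covariance} prove concentration and identify the moments. Section~\ref{app:increments} passes to single updates, and Section~\ref{app:times} determines the signs at early and late times. Standard tools appear in Section~\ref{app:tools}.

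\paragraph{Conventions.}
Fix a rule, a rate and a regular draw. All rescaled times lie in a fixed bounded interval, which we take longer than $[0,s_*]$. Constants $c,C$ may depend on this interval and on the fixed parameters. We write $a\lesssim b$ or $a=\tO(b)$ for $|a|\le\Lambda^Cb$ at large $r$, with $C$ independent of $J$. Besides the operator norm $\|U\|$, we use the normalized nuclear and Frobenius norms $|U|_1=\|U\|_*/r$ and $|U|_2=\|U\|_F/\sqrt r$. For a sequence, $\partial a_t=(a_{t+1}-a_t)/\eta$. The symbol $\E_I$ averages the next index, and a bar denotes expectation over data and history.

An event is \emph{typical} if its failure probability is smaller than every power of $1/r$. Polynomially many such events may be intersected. Their complements are negligible in expectations of polynomially bounded variables. By Markov's inequality, this remains true under $\Eh$ for typical training sets. We use the error scales
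\[
\epsilon=r^{-1/2}+(r/q)^{1/2},\qquad b_t=\frac{\sqrt{1+rs}}q,\qquad \xi_t=\frac{1+rs}{qs^2}.
\]
Thus $\epsilon$ is polynomially small, $b_t^2/(rs^2)\asymp\eta\xi_t$, and $\xi_t\le C\Lambda^{-J}$ for $t\ge t_0$.

\paragraph{The first-order response.}
Let the mode $\alpha$ range over $\{+1,-1\}$ for the raw rule and over $\{-1\}$ for the centered rule, so there are $\beta$ modes. Define
\[
\Phi_i^\alpha=\frac{(x_{i,+}x_{i,+}^\top-I)+\alpha(x_{i,-}x_{i,-}^\top-I)}{\sqrt2},\qquad
X_i^\alpha=\Phi_i^\alpha P,\qquad y_i^\alpha=\ip{\Phi_i^\alpha}{D_0}.
\]
Either loss equals $\frac18\sum_\alpha\ip{\Phi_i^\alpha}{WW^\top-F_\delta F_\delta^\top}^2$. Let $\cX_i$ map $a\in\R^\beta$ to $\sum_\alpha a_\alpha X_i^\alpha$, and put $\cH_i=\cX_i\cX_i^*$ and $\widehat\cH=\E_I\cH_I$.

With $\zeta=(2-u)/2$, call a pair \emph{good} if
\[
\eta\|\cH_i\|\le2-\zeta,\qquad \|y_i\|\le\Lambda^2\sqrt r,\qquad \|x_{i,\pm}\|\le2\sqrt q,\qquad \|(x_{i,\pm})_\sig\|\le C\sqrt r .
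\]
Typically all pairs are good. Indeed, Gaussian concentration gives $\|x_\pm\|^2\sim q$, $x_+^\top x_-=o(q)$ and $\|P^\top x_\pm\|^2\sim\tr S$, whence $\eta\cX_i^*\cX_i=uI+o(1)$. The label bound follows from Hanson--Wright. We set $\Phi_i^\alpha=0$ for any other pair. This preserves independence and changes the Gaussian expectations below by less than every power of $1/r$. The first-order response is
\[
L_0=0,\qquad L_{t+1}=L_t+\eta Y_{I_t}(t),\qquad Y_i(t)=\cX_ie_i(t),\qquad e_i(t)=y_i-\cX_i^*L_t .
\]
Put $G_t=L_t^\top L_t$, $\Gamma_t=G_t/s$, $\widehat Y_t=\E_IY_I(t)$ and $\sN_t=\eta\,\E_IY_I(t)^\top Y_I(t)$.

\subsubsection{First-order propositions and transfer}

\begin{proposition}[A: Concentration]\label{prop:A}
Typically, for all $t,t'$,
\[
|L_{t,\sig}-\bar L_t|_2+\|L_t^\top L_{t'}-\E L_t^\top L_{t'}\|\lesssim\epsilon .
\]
For $t\ge t_0$, we have $\E|\Gamma_t-\bar\Gamma_t|_2^2\lesssim s\xi_t$. Typically for these $t$, $\|\Gamma_t-\bar\Gamma_t\|\lesssim\sqrt{\xi_t}$, and both matrices have their spectra in $[\Lambda^{-C},\Lambda^C]$.
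\end{proposition}

\begin{proposition}[B: Limiting moments]\label{prop:B}
For all $t,t'$,
\[
|\bar L_t-M(s)|_2+|\E L_{t,\nui}^\top L_{t',\nui}-\Omega(s,s')|_1+|\bar\sN_t-\psi(s)S|_1\lesssim\epsilon .
\]
\end{proposition}

\begin{proposition}[C: First-order observables]\label{prop:C}
Theorem~\ref{thm:limit} holds with $B_tA_t$ replaced by $L_tA_0$ and $\cR_t$ replaced by $2\delta^2\|D(L_t)\|_F^2$.
\end{proposition}

\begin{proposition}[T: Transfer]\label{prop:T}
Typically, these replacements change $\cR_t/(\delta^2r)$ by $\tO(\eta/\sqrt q)$ for all $t$. The same bound holds for $\ER_t/r$ and $\ov(t,t')$ when $t,t'\ge t_0$. If all pairs are good, then $\cR_t\lesssim\delta^2r$ for every history.
\end{proposition}

\begin{proposition}[D: Early and late times]\label{prop:D}
There is a coefficient $\mathfrak d$ such that, uniformly over regular draws, $\mathfrak e'(0)$, $\mathfrak r'(0)$ and $\mathfrak d$ are bounded and
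\begin{align*}
\mathfrak e'(s)&=\mathfrak e'(0)+O(s),& \mathfrak v(s)&=s^{-1}+\mathfrak d+O(s),\\
\mathfrak r'(s)&=\mathfrak r'(0)+O(s),& \mathfrak o(s,2s)&=\tfrac12(1-s\mathfrak d)+O(s^2).
\end{align*}
In probability over the draw, $\mathfrak d_C-\mathfrak d_R\to\mu_1\Psi(u)$ and
\[
\mathfrak e'(0)\to\mathrm{er}_H\,\omega_2(\beta-2g_m\omega/u),\qquad
\mathfrak r'(0)\to2\gamma_d\gamma_k\mu_1^2\nu_m(v_H+\gamma_k)(u-T_m).
\]
For the system with $\lambda=0$ and $0<u_L<u_H<2$, there are $s_1,c>0$ such that, for large $r$, all regular draws and all $s,s'\ge s_1$,
\[
\mathfrak v_{R,j}(s)-\mathfrak v_{C,j}(s)\ge c,\qquad \mathfrak r_{m,H}(s)-\mathfrak r_{m,L}(s')\ge c .
\]
\end{proposition}

\subsubsection{The theorem proofs}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Combine Propositions~\ref{prop:C} and~\ref{prop:T}. The transfer error is $o(\eta)$ at each endpoint of an increment. Atypical histories are negligible because effective rank and overlap are bounded, and because the risk bound holds for every history.
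\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:er}--\ref{thm:risk}]
By~\eqref{eq:admissible} and Proposition~\ref{prop:D}, the limit of $\mathfrak e'(0)$ has sign $\varsigma_{m,j}$, and the limit of $\mathfrak d_C-\mathfrak d_R$ is positive. The limit of $qr\eta\,\mathfrak r'(0)$ is $u(u-T_m)$ times a positive constant independent of $u$. It is negative at both rates, and its high-minus-low difference has the sign of $u_L+u_H-T_m$.

Choose $c_N$ so that the remainders in Proposition~\ref{prop:D} use less than half of these margins. Theorem~\ref{thm:limit}(2) and (3) give the statements in probability. The coefficients are bounded on regular draws, so they also converge in mean. Irregular draws have probability $e^{-c'r}=o(\eta)$. Averaging Theorem~\ref{thm:limit}(1) therefore gives the expected increments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
Choose $C_1$ with $C_1qr\eta_L\ge s_1$ for large $r$. By Lemma~\ref{lem:system}, on the resulting compact interval of rescaled times, $\mathfrak v$ and $\mathfrak r$ differ from their values at $\lambda=0$ by $O(\lambda)=O(1/\gamma_n)$. For large $\gamma_n$, half of each late-time gap in Proposition~\ref{prop:D} remains. Apply Theorem~\ref{thm:limit}(1), and sum the increments in Theorem~\ref{thm:limit}(3) from the common initial risk.
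\end{proof}

\subsection{Leave-one-out bounds and the reduction from SGD}\label{app:loo}

Let $\cC^\alpha[D]=2(D+\alpha R_\times DR_\times)$, so that $\sum_\alpha\cC^\alpha=\cC\succeq cI$. For symmetric $D,D'$, Gaussian pairing gives
\begin{equation}\label{eq:pairing}
\E\ip{\Phi^\alpha}D\ip{\Phi^{\alpha'}}{D'}=\mathbf 1_{\alpha=\alpha'}\ip D{\cC^\alpha[D']}.
\end{equation}
Hence the features $X^\alpha$ are centered and mutually uncorrelated, with covariance operators $\cH^\alpha[L]=\cC^\alpha[\sym(LP^\top)]P$. These operators are bounded, preserve the signal and nuisance rows, and satisfy $\cH^\alpha[L_\nui]=L_\nui S$. In particular,
\begin{equation}\label{eq:split}
\begin{gathered}
(\cC[D(L)]P)_\nui=-\beta L_\nui S,\\
\ip{D(L)}{\cC[D(L')]}=\ip{D(L_\sig)}{\cC[D(L'_\sig)]}+\beta\tr(SL_\nui^\top L'_\nui).
\end{gathered}
\end{equation}

The propagator $\cT_{t,v}=(I-\eta\cH_{I_{t-1}})\cdots(I-\eta\cH_{I_v})$, with $\cT_{t,t}=I$, is a contraction. Let $\cV_i=\{v:I_v=i\}$. A superscript $(i)$ denotes the run that skips the steps in $\cV_i$; this run is independent of pair $i$. Put $h_i(t)=y_i-\cX_i^*L_t^{(i)}$. Subtracting the two recursions gives
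\begin{equation}\label{eq:duhamel}
\Xi_{i,t}:=L_t-L_t^{(i)}
=\eta\sum_{v\in\cV_i,\,v<t}\cT^{(i)}_{t,v+1}\cX_ie_i(v)
=\eta\sum_{v\in\cV_i,\,v<t}\cT_{t,v+1}\cX_ih_i(v).
\end{equation}

\begin{lemma}[Influence of one pair or one step]\label{lem:loo}
Every run satisfies $\|L_t\|_F^2\lesssim rs$, even if steps are skipped. Outside an event of probability $e^{-\Lambda^3}$, for all $i$ and $t$,
\begin{equation}\label{eq:loo}
\begin{gathered}
|\cV_i|+\|\widehat\cH\|\lesssim1,\qquad \|h_i(t)\|+\|e_i(t)\|+\|L_t^\top x_{i,\pm}\|\lesssim\sqrt r,\\
\|\Xi_{i,t}\|_F\lesssim q^{-1/2},\qquad \eta\|L_t^\top Y_i(t)\|_F\lesssim b_t .
\end{gathered}
\end{equation}
On this event, for all matrices $U$,
\begin{equation}\label{eq:star}
\E_I\ip U{Y_I(t)}^2\lesssim r\|U\|_F^2 .
\end{equation}
Let $L^\circ$ skip one step, or all visits to one pair, and let $G^\circ$ be its Gram matrix. For each fixed $U$, typically $\|G_t-G_t^\circ\|_F\lesssim b_t$ and $\ip U{L_t-L_t^\circ}\lesssim\eta\sqrt r\,\|U\|_F$.
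\end{lemma}

\begin{proof}
One step increases $\|L\|_F^2$ by at most $2\eta(y-e)\cdot e+(2-\zeta)\eta\|e\|^2\le\eta\|y\|^2/\zeta$. This proves the first claim. Visit counts are binomial with bounded mean. Since $\|\cH_i\|/n\le C$ and $\|\E\cH_i\|\le C$, Fact~\ref{fact:chernoff} bounds $\widehat\cH$.

Fix a history with $|\cV_i|\le\Lambda^4$, possibly with one step skipped. Condition on all pairs except $i$, and apply Fact~\ref{fact:gauss}. For any of the propagators $\cT^{(i)}$, it gives
\[
\|h_i(t)\|+\|L_t^{(i)\top}x_{i,\pm}\|\lesssim\sqrt r,\qquad
\ip U{\cT^{(i)}X_i^\alpha}\lesssim\|U\|_F,\qquad
\|L_t^{(i)\top}(\cT^{(i)}X_i^\alpha)\|_F\lesssim r\sqrt s .
\]
The third bound is the second applied to each entry. Since $\|\cX_i\|\le C\sqrt{qr}$, the last formula in~\eqref{eq:duhamel} gives $\|\Xi_{i,t}\|_F\lesssim q^{-1/2}$. Substituting $L_t=L_t^{(i)}+\Xi_{i,t}$ proves the rest of~\eqref{eq:loo}. Then~\eqref{eq:star} follows from $\ip U{Y_i}^2\le\|e_i\|^2\ip U{\cH_iU}$.

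The first sum in~\eqref{eq:duhamel} gives $\ip U{\Xi_{i,t}}\lesssim\eta\sqrt r\|U\|_F$ and $\|L_t^{(i)\top}\Xi_{i,t}\|_F\lesssim\sqrt{rs}/q$. Together with $\|\Xi_{i,t}\|_F^2\lesssim1/q$, these prove the last claims for a skipped pair. For a skipped step $v$, compare both runs with $L^{(I_v)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:T}]
Suppose all pairs are good, and put $\widetilde L=B/\delta$. The exact increments of $\widetilde L$ and $A$ are, respectively,
\[
\eta\sum_\alpha\ip{\Phi^\alpha}{\widetilde D}\Phi^\alpha WA^\top
\qquad\text{and}\qquad
\eta\delta^2\sum_\alpha\ip{\Phi^\alpha}{\widetilde D}\widetilde L^\top\Phi^\alpha W,
\]
where
\[
\widetilde D=\frac{F_\delta F_\delta^\top-WW^\top}{2\delta}
=D(\widetilde L)-\sym\{\widetilde L(A-A_0)W_0^\top\}+\tfrac\delta2(ZZ^\top-\widetilde LAA^\top\widetilde L^\top).
\]
Let $\varrho=1$ on the event~\eqref{eq:loo}, and $\varrho=\sqrt q$ otherwise. Assume inductively that $\|\widetilde L-L\|_F\le q^{-1/2}$ and $\|A-A_0\|_F\le\delta$. Every stored input then satisfies $\|\widetilde L^\top x\|\lesssim\varrho\sqrt r$ and $\|W^\top x\|+\|W_0^\top x\|+\|Z^\top x\|\lesssim\sqrt r$. It follows that
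\begin{align*}
\ip{\Phi^\alpha}{\widetilde D-D(\widetilde L)}&\lesssim\delta\varrho^2r,& \ip{\Phi^\alpha}{\widetilde D}&\lesssim\varrho r,\\
\|\Phi^\alpha WA^\top-X^\alpha\|_F&\lesssim\delta\varrho\sqrt{qr},& \|\widetilde L^\top\Phi^\alpha W\|_F&\lesssim\varrho r .
\end{align*}
The linear recursion is nonexpansive, so the errors add:
\[
\|\widetilde L_t-L_t\|_F\lesssim s\delta\varrho^2r\sqrt{qr},\qquad \|A_t-A_0\|_F\lesssim\delta^2\varrho^2r^2 .
\]
For $\delta\le(qr)^{-2}$, these are $\tO((qr)^{-1/2})$ and $\tO(\delta/q)$. The induction closes for every history, and $\cR_t=2\delta^2\|\widetilde D\|_F^2\lesssim\delta^2r$.

When $\varrho=1$, we obtain $|\widetilde D-D(L_t)|_2\lesssim\eta/\sqrt q$ and $|\widetilde L_tA_t-L_tA_0|_2\lesssim\sqrt s\,\eta/\sqrt q$. The first bound transfers the risk. For $t\ge t_0$, Proposition~\ref{prop:A} puts the $r$ nonzero singular values of $L_tA_0/\sqrt s$ in $[\Lambda^{-C},\Lambda^C]$. Near such matrices, normalized effective rank and overlap are $\tO(1)$-Lipschitz in $|\cdot|_2$ among rank-$r$ matrices. The second bound transfers them.
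\end{proof}

\subsection{The limiting system}\label{app:system}

\begin{lemma}[Poisson representation]\label{lem:poisson}
Let $\Theta$ solve~\eqref{eq:theta}, and let $\Pi$ be a Poisson process of intensity $\lambda>0$. Let $h$ be an independent measurable scalar process with bounded kernel $Q^\circ(s,s')=\E h(s)h(s')$. Define $e$ and $\cJ$ by
\begin{equation}\label{eq:poisson}
e(s)+\sum_{\sigma\in\Pi,\,\sigma<s}K(s-\sigma)e(\sigma)=h(s),\qquad
\cJ(s)=\sum_{\sigma\in\Pi,\,\sigma<s}\Theta(s-\sigma)e(\sigma).
\end{equation}
Then $\E[e\mid h]=\cK h$. Moreover, $\psi^\circ(s)=\E e(s)^2$ and $\Omega^\circ(s,s')=\lambda^{-1}S\,\E\cJ(s)\cJ(s')$ satisfy~\eqref{eq:psi}--\eqref{eq:omega} with $Q^\circ$ in place of $Q$.
\end{lemma}

\begin{proof}
Given $h$, the measure $d\pi=e\,(d\Pi-\lambda\,d\sigma)$ is a martingale differential. Equation~\eqref{eq:poisson} reads $(1+\lambda K*)e=h-K*d\pi$. Since $\cK=1-\lambda(\cK K)*$, we get
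\[
e=\cK h-(\cK K)*d\pi,\qquad \cJ=\lambda\Theta*e+\Theta*d\pi=\lambda\chi*h+\chi*d\pi .
\]
The martingale terms have conditional mean zero, and the isometry in Fact~\ref{fact:poisson} gives their second moments.
\end{proof}

\begin{lemma}[Existence and regularity]\label{lem:system}
For $0\le\lambda\le C$, the system~\eqref{eq:theta}--\eqref{eq:omega} has a unique continuous solution. On bounded time intervals, it is Lipschitz in $\lambda$ and smooth in time, where $Q$ and $\Omega$ are restricted to $s\le s'$. All bounds hold in operator norm, uniformly over $r$ and regular draws. The matrix $\Gamma^\star(s)=G^\star(s)/s$ is smooth and satisfies $cI\preceq\Gamma^\star(s)\preceq CI$.
\end{lemma}

\begin{proof}
Associate the series $\check a(w)=\sum_\ell a_\ell w^{\ell+1}$ with $a(s)=\sum_\ell a_\ell s^\ell/\ell!$. Convolution becomes multiplication, and~\eqref{eq:theta} becomes
\[
\check\Theta=w\{I+\beta wS/(1+\lambda\check K)\}^{-1},\qquad \check K=\eta q\tr(S\check\Theta).
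\]
On a small complex disc of radius independent of $r$, this is a contraction for $\check K$. Cauchy's estimates bound the $\ell$th coefficients by $C^{\ell+1}$. Thus $\Theta$, $\chi$ and $\cK K$ are entire, with uniform bounds.

Equation~\eqref{eq:mean} is a linear Volterra equation whose coefficients are bounded for both the operator norm and $|\cdot|_2$. Now consider the affine map $\Omega\mapsto Q\mapsto\psi\mapsto\Omega$. If two inputs differ by at most $a(\sigma)$ on $[0,\sigma]^2$, with $a$ nondecreasing, then their outputs differ by at most $C\int_0^sa$ on $[0,s]^2$. This holds in $\|\cdot\|$ and in $|\cdot|_1$. Picard iteration gives existence, and Gronwall's inequality gives uniqueness and Lipschitz dependence on $\lambda$. On $s\le s'$, the function $\psi$ is as smooth as $Q$, and~\eqref{eq:omega} gains one derivative. Smoothness follows by induction.

By Lemma~\ref{lem:poisson}, the iteration started at $\Omega=0$ preserves positive semidefiniteness of the kernels. Hence $Q(s,s)\ge c\eta q\|D_\infty\|_F^2\ge c$. Restricting to the event that $\Pi$ has no point before $s$ gives $\psi(s)\ge e^{-\lambda s}Q(s,s)\ge c$. The first term of $\Omega(s,s)$ is positive semidefinite. The second is at least $csI$, because $\chi$ is Lipschitz and $\chi(0)=I$. The case $\lambda=0$ follows by continuity.
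\end{proof}

\subsection{Fluctuations, response and mean}\label{app:response}

The next lemma sums the influences of all pairs and steps without losing a factor of the dimension.

\begin{lemma}[Operator-norm fluctuations]\label{lem:es}
For fixed $U$, typically $\ip U{L_t-\bar L_t}\lesssim q^{-1/2}\|U\|_F$. For $\mathbf L=[L_t,L_{t'}]$ and $\mathbf G=\mathbf L^\top\mathbf L$, typically
\[
\|\mathbf G-\E\mathbf G\|\lesssim r/q+\{(1+r\|\E\mathbf G\|)/q\}^{1/2}.
\]
\end{lemma}

\begin{proof}
\textit{Sum of influences.}
Let $\iota$ run over the independent variables, namely the pairs and the indices. Let $\Delta_\iota$ be the change in $L_t$ when variable $\iota$ is resampled, and let $\E'$ average the new copy. Let $\mathcal E_\iota$ be the event that~\eqref{eq:loo} holds before and after resampling. We claim that, for all $U$,
\begin{equation}\label{eq:bessel}
\mathbf 1_{\mathcal E_\iota}\|\Delta_\iota\|_F^2\lesssim1/q,\qquad
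\sum_\iota\E'\,\mathbf 1_{\mathcal E_\iota}\ip U{\Delta_\iota}^2\lesssim\|U\|_F^2/q .
\end{equation}
Since $I-(I-\eta\cH_i)^2\succeq\zeta\eta\cH_i$, telescoping $\|\cT_{t,v}^*U\|_F^2$ in $v$ gives
\begin{equation}\label{eq:telescope}
\zeta\eta\sum_{v<t}\|\cX_{I_v}^*\cT_{t,v+1}^*U\|^2\le\|U\|_F^2 .
\end{equation}
For an index, $\Delta_v=\eta\cT_{t,v+1}[Y_{I_v'}(v)-Y_{I_v}(v)]$. The terms with $I_v$ contribute $\tO(\eta r)\|U\|_F^2$ by~\eqref{eq:telescope}. Those with $I_v'$ contribute $\tO(t\eta^2r)\|U\|_F^2$ by~\eqref{eq:star}.

For a pair, $\Delta_i=\Xi_{i,t}'-\Xi_{i,t}$. Apply Cauchy--Schwarz over its $\tO(1)$ visits. For $\Xi_{i,t}$, the last sum in~\eqref{eq:duhamel} and~\eqref{eq:telescope} again give $\tO(\eta r)\|U\|_F^2$ in total. For $\Xi'_{i,t}$, the first sum and $\|\E'\cH_i'\|\le C$ give $\tO(t\eta^2r)\|U\|_F^2$. The same formulas bound $\|\Delta_\iota\|_F$. As $\eta r\asymp1/q$, this proves~\eqref{eq:bessel}. It extends to $\mathbf L$ at the cost of a constant.

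\textit{Variance proxy.}
For a unit vector $w$, the change in $\mathbf G$ satisfies
\[
\|(\mathbf G'-\mathbf G)w\|^2\le3\|\mathbf L^\top\Delta w\|^2+3\|\Delta^\top\mathbf Lw\|^2+3\|\Delta\|_F^2\|\Delta w\|^2 .
\]
Apply~\eqref{eq:bessel} to each coordinate of these three vectors. The part of the variance proxy in Fact~\ref{fact:es} coming from the events $\mathcal E_\iota$ has norm
\[
\tO\big(\|\mathbf L\|_F^2/q+r\|\mathbf L\|^2/q+d/q^2\big)=\tO\big((1+r\|\mathbf G\|)/q\big).
\]
The remaining part has norm at most $r^C$ and expected norm at most $r^Ce^{-\Lambda^3}$. It is negligible in $L^\ell$ for $\ell=\lceil\Lambda^{3/2}\rceil$. Thus the $L^{2\ell}$ norm $z$ of $\|\mathbf G-\E\mathbf G\|$ satisfies $z^2\lesssim(1+r\|\E\mathbf G\|+rz)/q$. Solve for $z$ and apply Markov's inequality. The scalar claim follows directly from~\eqref{eq:bessel} by the same argument.
\end{proof}

\paragraph{Self-averaging.}
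Let $\bar\cT_t=\E\cT_{t,0}$, and let $\Tr$ be the trace on matrix space. For a fixed operator $\mathcal U$ with $\|\mathcal U\|\le1$, typically, for all $i$ and $v\le t$,
\begin{equation}\label{eq:self}
\eta\ip{\mathcal UX_i^\alpha}{\cT^{(i)}_{t,v}X_i^{\alpha'}}
=\mathbf 1_{\alpha=\alpha'}\,\eta\Tr(\mathcal U^*\bar\cT_{t-v}\cH^\alpha)+\tO(r^{-1/2}).
\end{equation}
The same holds with both propagators replaced by their adjoints.

To prove this, condition on $\cT^{(i)}_{t,v}$. Before truncation, the left side is a quartic polynomial in pair $i$. Its gradient has norm at most $C\eta\max_\pm\|x_{i,\pm}\|\max_\alpha\|X_i^\alpha\|_F$. By Fact~\ref{fact:gauss}, it is typically within $\tO(\eta q\sqrt r)=\tO(r^{-1/2})$ of its conditional mean $\mathbf 1_{\alpha=\alpha'}\eta\Tr(\mathcal U^*\cT^{(i)}_{t,v}\cH^\alpha)$. Changing one factor of a propagator is a perturbation of bounded rank and norm, so it changes this mean by $O(\eta)$. We may therefore restore pair $i$ at cost $\tO(\eta)$. Now apply the bounded differences inequality~\cite{blm}, first to the pairs given a history with $\max_i|\cV_i|\lesssim1$, and then to the indices. The deviation is $\tO(\eta\sqrt t)$. Finally, $\E\cT_{t,v}=\bar\cT_{t-v}$ by stationarity.

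View $\bar\cT_t$ as a $d\times d$ array of $r\times r$ blocks, indexed by rows. Let $\bar\Theta_t$ be the average of its $q$ diagonal nuisance blocks, so $\|\bar\Theta_t\|\le1$. For $\mathcal U[L]=L_\nui U$, the trace in~\eqref{eq:self} equals $q\tr(U^\top S\bar\Theta_{t-v}^\top)$. In the adjoint version it equals $q\tr(U^\top S\bar\Theta_{t-v})$. Taking $\mathcal U[L]=LU$ instead adds $O(r^2)$ to the trace, which contributes $O(r/q)$ to~\eqref{eq:self}.

\paragraph{Repeated visits.}
To compute an expected increment at time $t$, we may by symmetry condition on $I_t=i$. Typical events remain typical. Write $\cV=\cV_i$ and drop the index $i$ from features and residuals. Since $|\cV|-1$ is binomial with bounded mean, $\E C^{|\cV|}=O(1)$ for every constant $C$. Applying $\cX^*$ to~\eqref{eq:duhamel} gives
\begin{equation}\label{eq:triangular}
e(v)+\sum_{v'\in\cV,\,v'<v}K_{v,v'}\,e(v')=h(v)\quad(v\in\cV),\qquad
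K_{v,v'}=\eta\cX^*\cT^{(i)}_{v,v'+1}\cX .
\end{equation}
The same system holds with $(e(v),h(v))$ replaced by $(\cX^*\cT_{v,0},\cX^*\cT^{(i)}_{v,0})$. It is unit triangular with bounded entries. Its inverse is therefore bounded by $C^{|\cV|}$ and is $C^{|\cV|}$-Lipschitz in those entries. If the relevant $K_{v,v'}$ are within $\epsilon'$ of $K((v-v')\eta)I$, then
\begin{equation}\label{eq:screen}
e(v)=\sum_{v'\in\cV,\,v'\le v}\{c_{v,v'}I+O(C^{|\cV|}\epsilon')\}\,h(v'),
\end{equation}
where the scalars $c_{v,v'}$ invert the system with kernel $K$ and depend only on $\cV$.

Each step other than $t$ lies in $\cV$ independently with probability $1/n=\lambda\eta$. We can thus couple $\eta\cV$ with $\Pi\cup\{s\}$ so that the points agree to within $\eta$, except with probability $O(\eta)$. In the normalized expectations below, replacing the coefficients $c_{v,v'}$ by those of~\eqref{eq:poisson} costs $\tO(\sqrt\eta)$. Sequences are read as step functions of rescaled time. In particular, Lemma~\ref{lem:poisson} gives $\E\sum_vc_{t,v}a_v=(\cK a)(s)+\tO(\sqrt\eta)$ for a deterministic sequence $a_v=\tO(1)$.

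\begin{lemma}[Response and mean]\label{lem:mean}
For all $t$, we have $|\bar\Theta_t-\Theta(s)|_1\lesssim\epsilon$, $\ \|\bar L_t\|\lesssim s$, and $|\bar L_t-M(s)|_2\lesssim\epsilon$.
\end{lemma}

\begin{proof}
\textit{Response.}
Let $a_t=\max_{v\le t}|\bar\Theta_v-\Theta(v\eta)|_1$. By~\eqref{eq:self}, equation~\eqref{eq:screen} typically holds up to time $t$ with $\epsilon'=Ca_t+\tO(\epsilon)$. For $\|U\|\le1$, the definition of $\bar\Theta$ gives
\[
\tau(U^\top\partial\bar\Theta_t)=-\frac1{qr}\sum_\alpha\E\ip{X^\alpha_\nui U}{\cT_{t,0}^*X^\alpha}.
\]
Expand $\cT_{t,0}^*X^\alpha$ by the propagator version of~\eqref{eq:screen}. Each resulting inner product is bounded by $Cqr$ and is evaluated by the adjoint version of~\eqref{eq:self}. Taking the supremum over $U$ gives
\[
|\partial\bar\Theta_t+\beta S(\cK\bar\Theta)(s)|_1\le Ca_t+\tO(\epsilon).
\]
The coefficient of $a_t$ has no logarithmic factor. Comparison with~\eqref{eq:theta} and Gronwall's inequality give $a_t\lesssim\epsilon$. From now on,~\eqref{eq:screen} typically holds with $\epsilon'\lesssim\epsilon$.

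\textit{Mean.}
By~\eqref{eq:self}, $K_{v,v'}$ is typically within $\tO(r^{-1/2})$ of a deterministic diagonal matrix. Let $c^\alpha_{v,v'}$ be the coefficients of the inverse system with these diagonal entries. Since $\|h(v)\|\lesssim\sqrt r$,
\[
e^\alpha(t)=\sum_vc^\alpha_{t,v}h^\alpha(v)+\tO(C^{|\cV|}).
\]
Multiply by $\ip U{X^\alpha}$, where $\|U\|_F=1$, and average over pair $i$ using~\eqref{eq:pairing}. The result is affine in the matrices $L_v^{(i)}$. Lemmas~\ref{lem:loo} and~\ref{lem:es} replace them by $\bar L_v$ at cost $\tO(q^{-1/2})$. Therefore
\[
\Big\|\partial\bar L_t-\E\sum_{\alpha,v}c^\alpha_{t,v}\,\cC^\alpha[D(\bar L_v)]P\Big\|_F\lesssim1 .
\]
The expectation has operator norm at most $C(1+\max_{v\le t}\|\bar L_v\|)$, so Gronwall's inequality gives $\|\bar L_t\|\lesssim s$. Replacing $c^\alpha_{t,v}$ by $c_{t,v}$ shows that $\bar L$ solves~\eqref{eq:mean} up to $\tO(\epsilon)$ in $|\cdot|_2$. A second application of Gronwall's inequality finishes the proof.
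\end{proof}

\subsection{Proof of Proposition~\ref{prop:A}}

\textit{Variances and the upper spectral bound.}
Changing the sign of all nuisance inputs changes the sign of $L_{t,\nui}$, so $\bar L_{t,\nui}=0$. Lemma~\ref{lem:es}, applied to the $O(r^2)$ signal entries, gives $|L_{t,\sig}-\bar L_t|_2\lesssim\sqrt{r/q}$.

Only $t$ indices and at most $t$ pairs affect $L_t$. The first inequality of Fact~\ref{fact:es} and Lemma~\ref{lem:loo} give
\[
\E\|G_t-\bar G_t\|_F^2\lesssim tb_t^2,\qquad \Var\ip U{L_t}\lesssim t\eta^2r\|U\|_F^2\lesssim(s/q)\|U\|_F^2 .
\]
The first bound is $\E|\Gamma_t-\bar\Gamma_t|_2^2\lesssim s\xi_t$. For a unit vector $w$, sum the second over the $d$ coordinates of $L_tw$. Together with $\|\bar L_t\|\lesssim s$, this yields $\|\bar G_t\|\lesssim s$. Lemma~\ref{lem:es} now gives both operator-norm deviation bounds in the proposition.

\textit{The lower spectral bound.}
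We first show that $\E\|Y_{I_v}(v)w\|^2\ge cqr$ for every $v$. With probability at least $c$, pair $I_v$ has not appeared before. Given this event and the past, the nuisance part of $Y_{I_v}(v)w$ has the form
\[
\sum_\pm a_\pm(x_\pm^\top Pw)\,(x_\pm)_\nui,\qquad a_+=2^{-1/2}\sum_\alpha\ip{\Phi^\alpha}{D(L_v)} .
\]
By~\eqref{eq:pairing}, $\E a_+^2\ge c\|D_\infty\|_F^2\ge cr$. Fact~\ref{fact:gauss} and the Paley--Zygmund inequality give $|a_+|\ge c\sqrt r$ with probability at least some $c_0>0$. For small $c'$, we have $|x_+^\top Pw|\ge c'$ with probability at least $1-c_0/2$. Typically the pair is good and its two nuisance vectors have Gram matrix at least $qI/2$. Intersecting these events proves the claim.

Since $\widehat Y_v=\widehat Y_0-\widehat\cH L_v$,
\[
L_t-\Eh L_t=\eta\sum_{v<t}(I-\eta\widehat\cH)^{t-v-1}[Y_{I_v}(v)-\widehat Y_v].
\]
The summands are martingale differences. By~\eqref{eq:star}, $\|\widehat Y_v\|_F\lesssim\sqrt r$. Also by~\eqref{eq:star}, applied to each of $d$ coordinates, deleting the power of $I-\eta\widehat\cH$ changes a summand times $w$ by $\tO(\eta(t-v)\sqrt{qr})$ in $L^2$. Thus every $v$ with $\eta(t-v)\le\Lambda^{-C}$ contributes at least $c\eta^2qr$ to $\E\|L_tw\|^2$. Summing gives $\bar G_t\succeq c\min\{s,\Lambda^{-C}\}I$. For large $J$, the deviation $\tO(\sqrt{\xi_t})$ is less than half the resulting lower bound on $\bar\Gamma_t$, so the spectral bounds pass to $\Gamma_t$.\qed

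\subsection{Proof of Proposition~\ref{prop:B}}\label{app:covariance}

The mean was treated in Lemma~\ref{lem:mean}. Put $\bar\Omega_{t,t'}=\E L_{t,\nui}^\top L_{t',\nui}$. Proposition~\ref{prop:A} and Lemma~\ref{lem:mean} show that, typically,
\begin{equation}\label{eq:state}
|L_{t,\sig}-M(s)|_2+|L_{t,\nui}^\top L_{t',\nui}-\bar\Omega_{t,t'}|_1\lesssim\epsilon .
\end{equation}
By~\eqref{eq:loo}, the same holds for $L^{(i)}$. Define $Q^\circ$ by~\eqref{eq:Q} with $\bar\Omega$ in place of $\Omega$. This is a positive semidefinite kernel. Let $e,\cJ,\psi^\circ,\Omega^\circ$ be the objects of Lemma~\ref{lem:poisson} for a Gaussian process with this kernel. Write $\E_s$ for expectation with $\Pi$ replaced by $\Pi\cup\{s\}$. By~\eqref{eq:pairing}, \eqref{eq:split} and~\eqref{eq:state}, the average over pair $i$ typically satisfies
\begin{equation}\label{eq:hcov}
\eta q\,\E_{x_i}\,h_i(v)\cdot h_i(v')=Q^\circ(v\eta,v'\eta)+\tO(\epsilon).
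\end{equation}

Fix $t,t'$ in either order and $\|U\|\le1$, and condition on $I_t=i$. By~\eqref{eq:duhamel},
\begin{align*}
\tau(U^\top\partial_t\bar\Omega_{t,t'})
&=\frac1r\,\E\sum_\alpha e_i^\alpha(t)\ip{X^\alpha_{i,\nui}U}{L^{(i)}_{t'}}\\
&\quad+\frac\eta r\,\E\sum_{v\in\cV_i,\,v<t'}\sum_{\alpha,\alpha'}e_i^\alpha(t)e_i^{\alpha'}(v)\ip{X^\alpha_{i,\nui}U}{\cT^{(i)}_{t',v+1}X_i^{\alpha'}} .
\end{align*}
The residuals and the first inner product are $\tO(\sqrt r)$, and the second inner product is $O(1/\eta)$. Substituting~\eqref{eq:screen} therefore costs $\tO(\epsilon)$ in either line.

In the first line, average over pair $i$ and use~\eqref{eq:split} and~\eqref{eq:state}. The result is $-\beta\tau\{U^\top S(\cK\bar\Omega_{\cdot,t'})(s)\}+\tO(\epsilon)$. In the second line, use~\eqref{eq:self} and Lemma~\ref{lem:mean}, and then average over pair $i$ by~\eqref{eq:hcov}. The result is $\tau\{U^\top S\,\E_s[e(s)\cJ(s')]\}+\tO(\epsilon)$. Hence, in $|\cdot|_1$,
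\[
\partial_t\bar\Omega_{t,t'}=-\beta S(\cK\bar\Omega_{\cdot,t'})(s)+S\,\E_s[e(s)\cJ(s')]+\tO(\epsilon).
\]
By~\eqref{eq:theta}, $\Theta$ is the fundamental solution of this equation. Since $\bar\Omega_{0,t'}=0$, variation of constants and the Mecke formula give
\[
\bar\Omega_{t,t'}=S\int_0^s\Theta(s-\sigma)\,\E_\sigma[e(\sigma)\cJ(s')]\,d\sigma+\tO(\epsilon)=\Omega^\circ(s,s')+\tO(\epsilon).
\]
Thus $\bar\Omega$ is a fixed point, up to $\tO(\epsilon)$, of the affine map in the proof of Lemma~\ref{lem:system}. Gronwall's inequality gives $|\bar\Omega-\Omega|_1\lesssim\epsilon$, and then $\psi^\circ-\psi\lesssim\epsilon$.

Finally, $\tau(U^\top\bar\sN_t)=(\eta/r)\E\sum_{\alpha,\alpha'}e_i^\alpha(t)e_i^{\alpha'}(t)\ip{X_i^\alpha U}{X_i^{\alpha'}}$. The same three substitutions, \eqref{eq:self}, \eqref{eq:screen} and~\eqref{eq:hcov}, turn this into $\psi^\circ(s)\tau(U^\top S)+\tO(\epsilon)$.\qed

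\subsection{Proof of Proposition~\ref{prop:C}}\label{app:increments}

\textit{Differences of the moments.}
For a polynomial $\mathsf f$ in $L$ of degree at most two, let $[\mathsf f]=\sup_L|\mathsf f(L)|/(r+\|L\|_F^2)$. Then $\|\nabla\mathsf f(L)\|_F\le C[\mathsf f](\sqrt r+\|L\|_F)$ and $\|\nabla^2\mathsf f\|\le C[\mathsf f]$. Given the data, $\partial\,\Eh\mathsf f(L_t)=\Eh(\mathcal A\mathsf f)(L_t)$, where
\[
\mathcal A\mathsf f=\ip{\nabla\mathsf f}{\E_IY_I}+\tfrac\eta2\E_I\nabla^2\mathsf f[Y_I,Y_I],\qquad Y_I=\cX_I(y_I-\cX_I^*L).
\]
This again has degree at most two. If $\|\widehat\cH\|\lesssim1$, then
\[
\|\E_IY_I\|_F^2+\eta\E_I\|Y_I\|_F^2\lesssim\E_I\|y_I-\cX_I^*L\|^2\lesssim r+\|L\|_F^2,
\]
so $[\mathcal A\mathsf f]\lesssim[\mathsf f]$. Testing against matrices $U$ with $\|U\|\le1$, we find that the first three differences $\partial^\ell$ of $\bar G_t$ and $\bar\sN_t$ are $\tO(1)$ in $|\cdot|_1$.

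If a sequence satisfies $a_t\lesssim\epsilon'$ and $\partial^2a_t\lesssim1$, with $\epsilon'\ge\eta^2$, then $\partial a_t\lesssim\sqrt{\epsilon'}$. To see this, compare $\partial a_t$ with its average over the next $\lceil\sqrt{\epsilon'}/\eta\rceil$ steps. By Proposition~\ref{prop:B} and~\eqref{eq:state}, both $\bar G_t-G^\star(s)$ and $\bar\sN_t-\psi(s)S$ are $\tO(\epsilon)$ in $|\cdot|_1$. Their first differences are therefore $\tO(\epsilon^{1/2})$, and their second differences are $\tO(\epsilon^{1/4})$.

Now use $\bar\Gamma_t=t^{-1}\sum_{v<t}\partial\bar G_v$ and the exact identities $\partial\bar G_0=\bar\sN_0$ and $G^{\star\prime}(0)=\psi(0)S$. For $t\ge t_0$, they give $|\bar\Gamma_t-\Gamma^\star(s)|_1\lesssim\epsilon^{1/2}$, $\ |\bar\Gamma_t-\bar\sN_0|_1\lesssim s$, and
\begin{equation}\label{eq:fine}
\Big|\frac{\partial\bar G_t-\bar\Gamma_t}s-\Gamma^{\star\prime}(s)\Big|_1
+\Big|\frac{\bar\sN_t-\bar\Gamma_t}s-\frac{\psi(s)S-\Gamma^\star(s)}s\Big|_1\lesssim\epsilon^{1/4}+\frac1t .
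\end{equation}
Both limiting matrices in~\eqref{eq:fine} are bounded in operator norm, uniformly as $s\to0$.

\textit{Fluctuations of the drift.}
Stack the matrices $\sqrt{\eta/n}\,Y_i(t)$ vertically into $\mathbf Y_t$, so that $\sN_t=\mathbf Y_t^\top\mathbf Y_t$. By~\eqref{eq:star}, $\|\mathbf Y_t\|^2\lesssim\eta dr\lesssim1$. Moreover,
\[
\|\mathbf Y_t-\mathbf Y_0\|_F^2=\eta\E_I\|\cH_IL_t\|_F^2\le2\ip{L_t}{\widehat\cH L_t}\lesssim rs .
\]
Hence $|\sN_t-\sN_0|_2^2\lesssim s$. Independence of the pairs gives $\E|\sN_0-\bar\sN_0|_2^2\lesssim r/n\lesssim s$. The inequality $|U|_2^2\le|U|_1\|U\|$ gives $|\bar\sN_0-\bar\Gamma_t|_2^2\lesssim s$. Finally, $\E_I\partial G_t=\sN_t+2\sym(L_t^\top\widehat Y_t)$, and $|L_t^\top\widehat Y_t|_2^2\le\|G_t\|\,|\widehat Y_t|_2^2\lesssim s$. With Proposition~\ref{prop:A}, these bounds give $\E|\mathsf W-\Gamma_t|_2^2\lesssim s$ for both $\mathsf W=\sN_t$ and $\mathsf W=\E_I\partial G_t$.

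Put $\mathsf A=(A_0A_0^\top)^{1/2}$ and $\widetilde\Gamma=\mathsf A\Gamma\mathsf A$. The gradient of $\varphi$ for the pairing $\tau(UU')$ is
\[
\nabla\varphi(\Gamma)=-\frac{\varphi(\Gamma)}{\tau(\widetilde\Gamma)}\,\mathsf A\Big\{\log\widetilde\Gamma-\frac{\tau(\widetilde\Gamma\log\widetilde\Gamma)}{\tau(\widetilde\Gamma)}I\Big\}\mathsf A .
\]
Let $\mathsf F(\Gamma)$ be $\nabla\varphi(\Gamma)$ or $\Gamma^{-1}$. On the convex set of matrices with spectrum in $[\Lambda^{-C},\Lambda^C]$, it has norm $\tO(1)$ and is $\tO(1)$-Lipschitz in $|\cdot|_2$. Set $\mathsf F=0$ outside this set. By Cauchy--Schwarz and $\E|\Gamma_t-\bar\Gamma_t|_2^2\lesssim s\xi_t$,
\begin{equation}\label{eq:decouple}
s^{-1}\E\,\tau\{\mathsf F(\Gamma_t)(\mathsf W-\Gamma_t)\}
=s^{-1}\tau\{\mathsf F(\bar\Gamma_t)(\E\mathsf W-\bar\Gamma_t)\}+\tO(\sqrt{\xi_t}).
\end{equation}
On the right, we may first substitute~\eqref{eq:fine} and then replace $\mathsf F(\bar\Gamma_t)$ by $\mathsf F(\Gamma^\star(s))$, at cost $\tO(\epsilon^{1/4})$. All errors are $o(1)$ once $J$ is large.

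\textit{Effective rank.}
Typically $\|G_{t+1}-G_t\|_F\lesssim b_t$, by~\eqref{eq:loo}. Taylor's formula at $\Gamma_t$ thus has remainder $\tO(b_t^2/(rs^2))=\tO(\eta\xi_t)$. Scale invariance gives $\tau\{\nabla\varphi(\Gamma)\Gamma\}=0$, so
\[
\E[\varphi(G_{t+1})-\varphi(G_t)]=\frac\eta s\,\E\,\tau\{\nabla\varphi(\Gamma_t)(\E_I\partial G_t-\Gamma_t)\}+\tO(\eta\xi_t).
\]
By~\eqref{eq:decouple}, this equals $\eta\,\tau\{\nabla\varphi(\Gamma^\star(s))\Gamma^{\star\prime}(s)\}+o(\eta)=\eta\,\mathfrak e'(s)+o(\eta)$.

\textit{Rotation.}
Put $Y=Y_{I_t}(t)$. Projecting $L_{t+1}=L_t+\eta Y$ away from the columns of $L_t$ gives
\[
\Rot_t=\eta^2\,\tau\{G_{t+1}^{-1}Y^\top(I-L_tG_t^{-1}L_t^\top)Y\}.
\]
Typically $\eta\|L_t^\top Y\|_F\lesssim b_t$, $\ \|G_{t+1}^{-1}-G_t^{-1}\|\lesssim b_t/s^2$, and $\eta^2\|Y\|_F^2\lesssim1/q\le b_t$. Removing the projector and replacing $G_{t+1}$ by $G_t$ each cost $\tO(\eta\xi_t)$. Therefore
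\[
\E\Rot_t=\frac\eta s\big[1+\E\,\tau\{\Gamma_t^{-1}(\sN_t-\Gamma_t)\}\big]+\tO(\eta\xi_t),
\]
with the above convention for the inverse. By~\eqref{eq:decouple}, this equals $\eta\,\mathfrak v(s)+o(\eta)$.

\textit{Values and risk.}
Typically $\varphi(\Gamma_t)=\varphi(\bar\Gamma_t)+\tO(\sqrt{\xi_t})=\mathfrak e(s)+o(1)$. The overlap equals $\tau\{G_t^{-1}(L_t^\top L_{t'})G_{t'}^{-1}(L_{t'}^\top L_t)\}$. For $s,s'$ bounded below, each of its four factors has norm $\tO(1)$ and is within $\tO(\epsilon)$ of its limit in $|\cdot|_1$. This proves item 2.

By~\eqref{eq:state} and Proposition~\ref{prop:B}, typically
\[
2|D(L_t)|_2^2=2|D(L_{t,\sig})|_2^2+\tau(SL_{t,\nui}^\top L_{t,\nui})=\mathfrak r(s)+\tO(\epsilon).
\]
For typical training sets, this also holds after applying $\Eh$. The bound on $\mathcal A$ controls the second differences of this history average. Interpolating as in the first step proves item 3.\qed

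\subsection{Proof of Proposition~\ref{prop:D}}\label{app:times}

\textit{Expansion at zero.}
Put $M_1=M'(0)=\cC[D_0]P$ and $\psi_0=\psi(0)=\eta q\ip{D_0}{\cC[D_0]}$. Since $K(0)=\hat u$, differentiation of the system gives
\[
\chi'(0)=-\beta S-\lambda\hat uI,\qquad
\psi'(0)=\eta q(\beta\psi_0\tr S^2-2\|M_1\|_F^2)+\lambda\psi_0(\hat u^2-2\hat u).
\]
For $s\le s'$, it follows that $G^\star(s,s')=s\{\psi_0S+sE_1+s'E_2+O(s'^2)\}$ in operator norm, where
\[
E_1=\tfrac12\psi'(0)S,\qquad E_2=M_1^\top M_1-\beta\psi_0S^2+\lambda(1-\hat u)\psi_0S .
\]
Substitution and Lemma~\ref{lem:system} give the four expansions, with $\mathfrak d=\tau\{(\psi_0S)^{-1}(E_1-E_2)\}$. Put $\Upsilon=S^{-1/2}M_1^\top M_1S^{-1/2}/\psi_0$. The derivative of $\varphi$ at $S$ in direction $S^{1/2}US^{1/2}$ is $-\varphi(S)\mathsf c(U)$, and $\mathsf c(I)=0$. Hence
\begin{align*}
\mathfrak e'(0)&=\varphi(S)\{\beta\,\mathsf c(S)-\mathsf c(\Upsilon)\},\qquad
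\mathfrak r'(0)=\psi_0\tau(S^2)-\tfrac4r\ip{D_0P}{M_1},\\
\mathfrak d&=\beta\tau(S)+\tfrac\beta2\eta q\tr S^2-\eta q\tr(S\Upsilon)-\tau(\Upsilon)+\lambda(\hat u^2/2-1).
\end{align*}

\textit{Teacher averages.}
Let $D_a=\sym(Z_a\Sigma_0)$ and $D_o=Z_o\Sigma_0/2$ be the blocks of $D_0$. Then $M_1=4(\vartheta_aU_0D_a+\vartheta_oU_\perp D_o)U_0^\top P$ and, as in~\cite{liu},
\[
4\E D_a^2=\sigma_a^2\{(1+2/k)\Sigma_0^2+k^{-1}\tr(\Sigma_0^2)I\},\qquad 4\E D_o^\top D_o=\sigma_o^2\Sigma_0^2 .
\]
By Hanson--Wright, normalized traces of these matrices against a bounded function of $A_0$ concentrate at their means. For any such function $U$, we get, in probability,
\begin{gather*}
\psi_0\to2\gamma_d\nu_mu,\qquad \tfrac1r\ip{D_0P}{M_1}\to\gamma_d\gamma_k\mu_1^2(\nu_mv_H+\sigma_a^2\vartheta_a),\\
\tau(U\Upsilon)-\tfrac2u\tau\{U(g_mM_P+f_m\mu_1I)\}\to0 .
\end{gather*}
Fact~\ref{fact:init} now gives the limits of $\mathfrak e'(0)$ and $\mathfrak r'(0)$. It also gives
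\[
\mathfrak d_m-\lambda(\hat u^2/2-1)\to\mu_1\big\{\beta\gamma_k+\tfrac{\beta u}2(v_H+\gamma_k)-2(g_mv_H+f_m)-\tfrac2u(g_mh_M+f_m)\big\}.
\]
The term containing $\lambda$ is the same for both rules, so $\mathfrak d_C-\mathfrak d_R\to\mu_1\Psi(u)$. These coefficients agree with those obtained in~\cite{liu} on the short window.

\textit{The stationary state.}
Let $\lambda=0$. All convergence in the rest of the proof is exponential in $s$, uniformly in $r$ and the regular draw. For the raw rule, $D=D(M(s))$ satisfies $D'=-4\sym(DPP^\top)$. The linear map $D\mapsto4\sym(DPP^\top)$ has eigenvalues $2(x+x')$, where $x,x'$ are eigenvalues of $PP^\top$. Its kernel is $\{D:DP=0\}$, and its other eigenvalues are at least $c$. Thus $D\to D_\infty$ and $M\to M_\infty$ in $|\cdot|_2$, with $|M_\infty|_2\le C$.

The blocks $U_0^\top M$ and $U_\perp^\top M$ evolve independently. Centering only multiplies their speeds by $\vartheta_a$ and $\vartheta_o$, so both rules have the same $M_\infty$ and $D_\infty$. For the centered rule, $\ip{D_\infty}{\cC[D_\infty]}=4\theta\|D_\infty\|_F^2$ for some $\theta\in[\vartheta_a,\vartheta_o]\subset(0,1)$. Define
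\[
z_m=\frac{\eta q\ip{D_\infty}{\cC[D_\infty]}}{\beta(2-\hat u)}\asymp1,\qquad\text{so that}\qquad z_C=2\theta z_R .
\]
The matrix $\Omega(s,s)$ has derivative $-2\beta S\Omega(s,s)+\psi(s)S$, and $\psi(s)=Q(s,s)$. For $E(s)=\Omega(s,s)-z_mI$, this gives
\[
\psi=2\beta z_m+\beta\eta q\tr(SE)+O(e^{-cs}),\qquad E'=-2\beta SE+(\psi-2\beta z_m)S .
\]
Since $\tr(SE)^2\le\tr S\,\tr(SE^2)$,
\[
\tfrac12\tfrac d{ds}|E|_2^2\le-\beta(2-\hat u)\tau(SE^2)+Ce^{-cs}|E|_2 .
\]
Therefore $|E|_2\to0$ and $\psi\to2\beta z_m$. Also $\psi\ge c$, which gives $\Omega(s,s)\succeq cI$ for $s\ge1$.

\textit{The reversed comparisons.}
With $G_\infty=M_\infty^\top M_\infty$, we obtain $\mathfrak v_m\to2\beta z_m\tau\{S(G_\infty+z_mI)^{-1}\}$. Explicitly,
\[
\mathfrak v_R\to4z_R\,\tau\{S(G_\infty+z_RI)^{-1}\},\qquad
\mathfrak v_C\to4z_R\,\tau\{S(G_\infty/\theta+2z_RI)^{-1}\}.
\]
Since $\theta<1$ and $S\succeq cI$, the difference of the limits is at least
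\[
c\,\tau\{(G_\infty+z_RI)^{-1}-(G_\infty+2z_RI)^{-1}\}.
\]
This is bounded below, because $\tau(G_\infty)\le C$ forces at least half of the eigenvalues of $G_\infty$ to be at most $2C$. Finally,
\[
\mathfrak r_m\to2|D_\infty|_2^2+z_m\tau(S)=2|D_\infty|_2^2+\frac{\ip{D_\infty}{\cC[D_\infty]}}{\beta r}\cdot\frac{\hat u}{2-\hat u}.
\]
The coefficient of $\hat u/(2-\hat u)$ is at least $c$ and does not depend on the rate. The limiting risk is thus larger at $u_H$ than at $u_L$ by a fixed amount. Taking $s_1$ large completes the proof.\qed

\subsection{Standard tools}\label{app:tools}

\begin{fact}[Gaussian polynomials, \cite{janson,blm}]\label{fact:gauss}
Let $f$ be a polynomial of degree $a$ in a centered Gaussian vector with covariance at most $2I$. Then $\Var f\le2\E\|\nabla f\|^2$, and $\|f\|_{L^\ell}\le\ell^{a/2}\|f\|_{L^2}$ for $\ell\ge2$. In particular, for fixed $a$, we have $f\lesssim\|f\|_{L^2}$ outside probability $e^{-\Lambda^4}$.
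\end{fact}

\begin{fact}[Efron--Stein inequalities, {\cite{blm} and \cite[Theorem 4.2]{pmt}}]\label{fact:es}
Let $X$ be a bounded symmetric matrix function of independent variables. If $X_\iota^\circ$ does not depend on variable $\iota$, then $\E\|X-\E X\|_F^2\le\sum_\iota\E\|X-X_\iota^\circ\|_F^2$. Let $X_\iota'$ be obtained by resampling variable $\iota$, and define the variance proxy $V=\frac12\sum_\iota\E'(X-X_\iota')^2$. For every integer $\ell\ge1$,
\[
\{\E\tr(X-\E X)^{2\ell}\}^{1/(2\ell)}\le\sqrt{2(2\ell-1)}\,(\E\tr V^\ell)^{1/(2\ell)}.
\]
\end{fact}

\begin{fact}[Matrix Chernoff, \cite{tropp}]\label{fact:chernoff}
Let $X_i$ be independent matrices of size $a$ with $0\preceq X_i\preceq bI$ and $\|\sum_i\E X_i\|\le\mu$. For $x\ge e\mu$, we have $\mathbb P(\|\sum_iX_i\|\ge x)\le a(e\mu/x)^{x/b}$.
\end{fact}

\begin{fact}[Poisson identities, \cite{last}]\label{fact:poisson}
Let $\Pi$ be a Poisson process of intensity $\lambda$. For integrable $f$, the Mecke formula states that $\E\sum_{\sigma\in\Pi}f(\sigma,\Pi)=\lambda\int\E f(\sigma,\Pi\cup\{\sigma\})\,d\sigma$. For predictable square-integrable $f$ and $g$, the integrals against $d\Pi-\lambda\,d\sigma$ are centered and have covariance $\lambda\int\E[fg]\,d\sigma$.
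\end{fact}

\end{document}
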